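# Teaching Beyond Full Training: Wrong Examples Make Convex Learners Tolerate Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a black-box learner, such as logistic regression, returns a poor classifier even when it is trained on all of a huge noisy dataset. Can a teacher that only sees which examples the learner gets wrong make that same learner return a good one?

We show that it can. Our learners minimize a ridge-penalized, locally exp-concave loss over $d$ features hidden from the teacher. This covers the logistic, squared hinge, square and exponential losses. If the labels come from a halfspace of margin $\gamma$ with Massart noise at most $\eta$, our teacher makes the learner output a model of error at most $\eta+\varepsilon$. It takes polynomial time and $\tilde O(d/(\gamma^4\varepsilon^6))$ draws. Under random classification noise, a simpler teacher needs $\tilde O(d/(\gamma^2\varepsilon^2))$ draws for $\varepsilon\le\eta$.

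We also determine how far a growing training set must depart from the data distribution. Under random classification noise, reweighting by a factor of $(1-\eta)/\eta$ is necessary and sufficient. Under Massart noise, no factor independent of the margin suffices.

## 1 Introduction

In the Time Constrained Learning task of Filho, Laber, Lazera and Molinaro [1], a Teacher has many labeled examples, a black-box Learner and a time limit. It seeks the most accurate model that the Learner can build from these examples in time. Their Teacher, TCT, repeatedly enlarges the training set with a mix of random examples and examples on which the current model is wrong.

The analysis in [1] assumes that the Learner minimizes the number of training mistakes. For such a Learner, a large random sample is already nearly optimal, so a Teacher can only save time. Their experiments hint at something more. In 18 of 68 Learner–dataset pairs, TCT is significantly *more accurate than training on the whole dataset* (it is less accurate in 28).

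There is room for this because practical Learners minimize a convex surrogate. Long and Servedio [2] showed that an arbitrarily small rate of label noise can reduce such a minimizer to the accuracy of a coin, even with unlimited data. Wrong examples look like a poor remedy, since the mistakes of a good model are mostly mislabeled points. This leads to our question:

> *Can a Teacher that only observes the Learner's mistakes make a convex Learner noise tolerant?*

The Teacher may not look at features or scores, change labels, or return an ensemble. Its output must be one model trained by the Learner on examples that were actually drawn.

### 1.1 Our contributions

We answer the question positively for halfspaces with a margin. Labels are flipped with probability exactly $\eta$ (random classification noise, RCN), or with a point-dependent probability of at most $\eta$ (Massart noise).

Our main contribution is the Teacher `Chain`, which reaches error $\eta+\varepsilon$ under Massart noise in polynomial time (Theorem 3). It knows neither the loss nor the regularization parameter, and it only ever gives a model examples that this model gets wrong.

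For RCN, a one-line Teacher, `Thin`, approaches the Bayes error (Theorem 2). It reweights the distribution by a factor of $(1-\eta)/\eta$.

This factor is the exact threshold (Theorem 1). For any smaller factor there is an RCN instance on which, with high probability, every model has error at least $1/5$, at every training set size and however small $\eta>0$ is. Under Massart noise the same holds for every finite factor. This covers full training, random sampling, and the version `TCTbase` analyzed in [1] with any fraction $\alpha<1$ of wrong examples.

Both positive results rest on one property of the Learner (Proposition 1). If it is retrained on its own mistakes from a random stream, then the signed feature vectors of those mistakes nearly cancel, whichever of them the Teacher selects.

### 1.2 Related work

Black-box teaching was studied in [3, 4], with the goal of keeping the teaching set small. In [5], a Teacher that knows the target guides a gradient-based Learner. In [6], a selector that knows both the data and the Learner looks for a small subset that performs comparably to the full data. We know of no earlier guarantee that a Teacher limited to predicted labels can repair a convex Learner under noise.

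The failure of convex losses is due to [2] for RCN and to [7] for Massart noise. Our lower bound adapts the construction of [2] to adaptive Teachers and to all sample sizes at once. Noise-tolerant boosters [8, 9] assume a weak learner, which a convex Learner need not be, and they return a combination of models.

Algorithms that see the features can learn noisy halfspaces [7, 10, 11, 12, 13]. The best of them reach $\eta+\varepsilon$ with $\tilde O(1/(\gamma\varepsilon)^2)$ examples [12, 13]. We reach the same error without access to the features, at a higher sample cost. We borrow two ideas from this line of work: the weight ratio $\eta:(1-\eta)$ of the leaky ReLU loss, and the weight $1/(|\text{score}|+\gamma)$ of the Perspectron [12]. Since our Teacher has no scores, it uses the place where a sequence of models changes sign. Predicting at a sign change is a device from online calibration [14]; see also [15].

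The proof of Proposition 1 uses the exp-concavity inequality and the determinant argument of [16]. Its last step is a decoupling argument in the spirit of Block, Rakhlin and Shetty [17], who treat well-specified least squares on smoothed data. Here the model is misspecified, the weights are unconstrained, and the loss need not be uniformly curved.

## 2 Two Teachers for Noisy Data

Two of the principles behind TCT are that wrong examples are the more useful ones, and that the training set should resemble the data distribution $\mu$. Our Teachers keep the first and give up the second. Throughout, let
$$r=\frac{\eta}{1-\eta}.$$

**Example 1.** Under RCN, keep every wrong example, and keep each correctly classified one with probability $r$. At a point where the model agrees with the target, the true label is kept with probability $(1-\eta)r=\eta$, and so is the flipped label. The kept label is therefore a fair coin. Information about the target survives only where the model still disagrees with it.

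**Algorithm 1: `Thin`$(\eta)$**

Start with $S=\emptyset$. In each round $t=1,\dots,N$:

1. Let $h_t$ be the model trained on $S$. Draw $(x,y)\sim\mu$.
2. Add $(x,y)$ to $S$ with probability $1$ if $h_t(x)\ne y$, and with probability $r$ otherwise.

Return $h_t$ for a uniformly random $t$.

Under Massart noise, points with little noise keep attracting the Learner after it classifies them correctly. We would like to discount the points on which the model is confident, but a black box reports no confidence. The next Teacher creates one from auxiliary models, all trained by the same Learner.

**Algorithm 2: `Chain`$(\eta,\gamma,\varepsilon)$**

Let $J=\lfloor \ln(1+1/\gamma)/\ln(1+\varepsilon)\rfloor$. Start with empty sets $S_{-J},\dots,S_J$, and let $h_j$ be the model trained on $S_j$. In each of $N$ rounds:

1. Draw $(x,y)\sim\mu$ and set $s=h_0(x)\in\{\pm1\}$. Let $m$ be the largest integer in $[0,J]$ with $h_0(x)=h_s(x)=h_{2s}(x)=\dots=h_{ms}(x)$.
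2. If $y\ne s$, set $j=ms$ and accept the example with probability $(1+\varepsilon)^{-m}$.
3. If $y=s$, set $j=(m+1)s$ and accept the example with probability $r(1+\varepsilon)^{-m}$.
4. If the example is accepted and $|j|\le J$, add it to $S_j$ and retrain $h_j$.

Return the version of $h_0$ with the fewest mistakes on an independent validation sample.

We note three features of `Chain`.

- The run length $m$ plays the role of the confidence of $h_0$ at $x$.
- An example added to $S_j$ is always misclassified by the current $h_j$. In step 3 this follows from the maximality of $m$.
- The auxiliary models only help to select examples. They are not part of the output.

## 3 Theoretical Analysis

We work in the following setting.

**(i)** The Teacher can draw independent examples from a distribution $\mu$ on $\mathcal X\times\{\pm1\}$.

**(ii)** Training on at most $n$ examples takes time at most $T(n)$, for a polynomial $T$. Drawing or classifying an example takes unit time.

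**(iii)** The Learner has a feature map $\Phi:\mathcal X\to\mathbb R^d$ with $\|\Phi\|\le1$, whose last coordinate is the constant $1/2$ (an intercept). We identify $(x,y)$ with $z=y\Phi(x)$. On a multiset $S$, the Learner returns $x\mapsto\operatorname{sign}\langle w(S),\Phi(x)\rangle$, with $\operatorname{sign}0=1$, where $w(S)$ minimizes
$$F_S(w)=\sum_{z\in S}\varphi(\langle w,z\rangle)+\frac\lambda2\|w\|^2 .$$
Here $\lambda>0$ is arbitrary, and $\varphi:\mathbb R\to[0,\infty)$ is convex and differentiable with $\varphi'(0)<0$. On each bounded interval, $\varphi'$ is Lipschitz and $e^{-c\varphi}$ is concave for some $c>0$.

**(iv)** There is a function $f^*(x)=\langle w^*,\Phi(x)\rangle$ with $\|w^*\|\le1$ and $|f^*(x)|\ge\gamma>0$ almost surely. With $h^*=\operatorname{sign}f^*$, we have $\Pr(y\ne h^*(x)\mid x)\le\eta<1/2$. RCN is the case of equality.

The losses $\ln(1+e^{-u})$, $(1-u)_+^2$, $(1-u)^2$ and $e^{-u}$ all satisfy (iii), because on each bounded interval $\varphi''\ge c(\varphi')^2$ almost everywhere. Scaling $\varphi$ and $\lambda$ together does not change the Learner, so we assume $\varphi'(0)=-1$.

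We write $\operatorname{err}(h)=\Pr_\mu(h(x)\ne y)$. The letter $C$ denotes constants that depend only on $\varphi$ and $\lambda$, and $\tilde O$ hides such constants and logarithmic factors. We always take $N\ge2$ and $\delta\in(0,1/2]$.

**Staying close to $\mu$ fails.** Consider a Teacher that grows one training set by appending examples. Let $\nu_i$ be the conditional law of the $i$-th appended example, given the history up to the previous one. The Teacher has *distortion at most $\Lambda$* if, whenever it trains on $n$ examples, $(\nu_1+\dots+\nu_n)/n$ has a density with respect to $\mu$ whose largest value is at most $\Lambda$ times its smallest.

Random sampling and full training have distortion $1$. `TCTbase` draws at most an $\alpha$ fraction of its examples from $\mu$ conditioned on a mistake, and the rest from $\mu$. If the Bayes error is $e>0$, its distortion is thus at most $1+\alpha/((1-\alpha)e)$. `Thin` has distortion at most $1/r=(1-\eta)/\eta$.

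**Theorem 1.** *Fix $\varphi$, $\lambda$, $\delta$, $\eta\in(0,1/2)$ and $\Lambda\ge1$. There is an instance of (iii)–(iv), with $d=3$ and Bayes error at least $3\eta/5$, on which the following holds. For every Teacher of distortion at most $\Lambda$, with probability at least $1-\delta$, all the models that it ever obtains have error at least $1/5$.*

*If $\Lambda<(1-\eta)/\eta$, the instance can be taken to have RCN, and the errors are then at least $\eta+(1-2\eta)/5$.*

The proof is in Appendix A.1. In particular, `TCTbase` fails under Massart noise for every $\alpha<1$, and under RCN for every $\alpha<(1-2\eta)/(2-2\eta)$.

**Mistakes cancel.** A *selection process* examines examples $z_1,\dots,z_N$, where $z_t\sim\mu$ is independent of the history $\mathcal F_{t-1}$. It accepts $z_t$ with probability $c_t(z_t)$, for a function $c_t$ determined by $\mathcal F_{t-1}$. Let $A_t$ indicate acceptance, let $S^t$ be the multiset accepted in the first $t$ rounds, and let $w_t=w(S^{t-1})$. Finally, put
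$$G(S)=\sum_{z\in S}z .$$

**Proposition 1.** *Assume (iii), let $\mu$ be arbitrary, and let $S=S^N$ come from a selection process.*

*(a) If every accepted example has $\langle w_t,z_t\rangle\le0$, then with probability at least $1-\delta$,*
$$\|G(S)\|^2\le C\,|S|\sqrt{Nd\log(N/\delta)} .$$

*(b) If $c_t\ge\rho>0$ and $\mathbb E[A_t\langle w_t,z_t\rangle\mid\mathcal F_{t-1}]\le0$ for all $t$, then*
$$\big(\mathbb E\|G(S)\|\big)^2\le C\,\mathbb E|S|\,\frac{d\log^2N}{\rho}.$$

The proof is in Appendix A.2. Part (a) is an analogue, for a batch Learner, of the classical bound on the norm of the Perceptron's weight vector.

**Random classification noise.** The threshold in Theorem 1 is attained.

**Theorem 2.** *Assume (i)–(iv) with RCN, and let $0<\varepsilon\le\eta$. If $N/\log^2N\ge Cd/(\gamma\varepsilon)^2$, then `Thin` returns a model of expected error at most $\eta+\varepsilon$.*

*Proof.* Fix the history and the point $x_t=x$. Then
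$$\mathbb E[A_ty_t\mid\mathcal F_{t-1},x]=\begin{cases}h^*(x)\,\big(r(1-\eta)-\eta\big)=0&\text{if }h_t(x)=h^*(x),\\ h^*(x)\,\big(1-\eta-r\eta\big)=(1-r)\,h^*(x)&\text{otherwise.}\end{cases}$$
In the second case $h^*(x)\langle w_t,\Phi(x)\rangle\le0$. So Proposition 1(b) applies with $\rho=r$.

We have $1-r\ge1-2\eta$ and $\operatorname{err}(h_t)-\eta=(1-2\eta)\Pr_x(h_t\ne h^*)$. The same formula therefore gives
$$\mathbb E[A_t\langle w^*,z_t\rangle\mid\mathcal F_{t-1}]\ge\gamma\,(\operatorname{err}(h_t)-\eta).$$
Let $\xi=\frac1N\sum_t\mathbb E\operatorname{err}(h_t)-\eta\ge0$. Summing over $t$ yields $\gamma N\xi\le\mathbb E\|G(S)\|$. Since $\eta\le r\le2\eta$, we also have $\mathbb E|S|\le N(3\eta+\xi)$. Hence
$$\gamma^2\xi^2\le C\Big(3+\frac\xi\eta\Big)\frac{d\log^2N}{N}.$$
If $\xi>\varepsilon$, dividing by $\xi^2$ and using $\varepsilon\le\eta$ gives $\gamma^2\varepsilon^2\le4Cd\log^2N/N$. This contradicts the hypothesis when its constant is large enough. ∎

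**Massart noise.** We now prove the main result. Let $M=2J+1$, and let $h_{0,t}$ be the model $h_0$ at the start of round $t$.

**Theorem 3.** *Assume (i)–(iv), and let $\varepsilon\in(0,1]$. With probability at least $1-\delta$, `Chain` satisfies*
$$\frac1N\sum_{t=1}^N\operatorname{err}(h_{0,t})\le(1+\varepsilon)\eta+\frac C\gamma\left(\frac{M^2d\log(MN/\delta)}{N}\right)^{1/4}.\tag{1}$$
*Consequently, for some $N=\tilde O(d/(\gamma^4\varepsilon^6))$, with probability at least $1-2\delta$ it returns a model of error at most $\eta+\varepsilon$, in time $O(N\,T(N))+\tilde O(N/\varepsilon^2)$.*

*Proof.* For $j\ge0$ let $\theta_j=\gamma((1+\varepsilon)^j-1)$ and $\theta_{-j}=-\theta_j$. By the choice of $J$,
$$\theta_J\le1<\theta_{J+1}=(1+\varepsilon)\theta_J+\gamma\varepsilon\le3 .$$
Let $j_t$ be the index chosen in round $t$, and let $A_t$ indicate acceptance in step 2 or 3. Define
$$Y_t=A_t\,y_t\,\big(f^*(x_t)-\theta_{j_t}\big),$$
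so that $|Y_t|\le4$. We bound $\sum_tY_t$ from both sides.

*Lower bound.* Fix the history and $x_t=x$. This determines $s$ and $m$. Put $p=\Pr(y\ne s\mid x)$ and $\pi=(1+\varepsilon)^{-m}$. Then
$$\mathbb E[Y_t\mid\mathcal F_{t-1},x]=\pi r(1-p)\big(sf^*(x)-\theta_{m+1}\big)+\pi p\big(\theta_m-sf^*(x)\big).$$
Substitute $\pi\theta_m=\gamma(1-\pi)$ and $\pi\theta_{m+1}=\gamma(1+\varepsilon-\pi)$, and note that $r(1-p)-p=(\eta-p)/(1-\eta)$. The right-hand side becomes
$$\pi\,\frac{(\eta-p)\,(sf^*(x)+\gamma)}{1-\eta}+\gamma\Big(\frac{p-\eta}{1-\eta}-\varepsilon r(1-p)\Big).$$
The first term is nonnegative. Indeed, if $s=h^*(x)$, then $p\le\eta$ and $sf^*(x)>0$. If $s\ne h^*(x)$, then $p\ge1-\eta>\eta$ and $sf^*(x)\le-\gamma$. Dropping this term and averaging over $x$, we get
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge\frac{\gamma}{1-\eta}\big(\operatorname{err}(h_{0,t})-(1+\varepsilon)\eta\big).$$

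*Upper bound.* A round with $|j_t|=J+1$ has $y_t=s$, so $Y_t\le A_t(1-\theta_{J+1})\le0$. Every other accepted example lies in one of the final sets $S_j$. Because of the intercept, $f^*-\theta_j=\langle w^*-2\theta_je_d,\Phi\rangle$, where $e_d$ is the last basis vector. Therefore
$$\sum_tY_t\le\sum_{|j|\le J}\langle w^*-2\theta_je_d,\,G(S_j)\rangle\le3\sum_{|j|\le J}\|G(S_j)\| .$$

The two bounds and Azuma's inequality show that, with probability at least $1-\delta/2$,
$$\frac1N\sum_t\operatorname{err}(h_{0,t})\le(1+\varepsilon)\eta+\frac{3}{\gamma N}\sum_{|j|\le J}\|G(S_j)\|+\frac{6}{\gamma}\sqrt{\frac{\ln(2/\delta)}{N}} .\tag{2}$$
So far we have not used how the models are trained.

Each $S_j$ comes from a selection process that accepts only examples misclassified by its own current model. Apply Proposition 1(a) to each of them, with failure probability $\delta/(2M)$. Since $\sum_j|S_j|\le N$, the Cauchy–Schwarz inequality gives
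$$\sum_j\|G(S_j)\|\le C\sqrt{MN}\,\big(Nd\log(MN/\delta)\big)^{1/4}.$$
Substituting in (2) proves (1): the last term of (2) is absorbed if $\ln(2/\delta)\le N$, and otherwise (1) is trivial.

Finally, $M=O(\varepsilon^{-1}\log(2/\gamma))$ and $\varepsilon\eta\le\varepsilon/2$. So for the stated $N$, some $h_{0,t}$ has error at most $\eta+3\varepsilon/4$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(N/\delta))$ validation examples estimate all $N$ errors to within $\varepsilon/8$, with probability at least $1-\delta$. Each round needs at most one training and $J+1$ classifications, which gives the time bound. ∎

**The hinge loss and kernels.** The loss $(1-u)_+$ is not exp-concave. `Chain` still works for it when the regularization is strong enough, and then the dimension plays no role.

**Corollary 1.** *Suppose instead that $\varphi(u)=(1-u)_+$, and allow $\Phi$ to take values in any Hilbert space, still with an intercept. With probability at least $1-\delta$,*
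$$\frac1N\sum_t\operatorname{err}(h_{0,t})\le(1+\varepsilon)\eta+\frac{3}{2\gamma}\Big(\frac1\lambda+\frac{M\lambda}{N}\Big)+\frac6\gamma\sqrt{\frac{\ln(2/\delta)}N}.$$
*For $\lambda=12/(\gamma\varepsilon)$, this is at most $\eta+\varepsilon$ after $\tilde O(1/(\gamma^2\varepsilon^3))$ rounds.*

*Proof.* Let $P(S)=F_S(0)-\min F_S$. Suppose that adding $z$ moves the minimizer from $w$ to $w+v$. By $\varphi(u)\ge1-u$ and strong convexity, $P$ increases by at most
$$\langle w+v,z\rangle-\frac\lambda2\|v\|^2\le\langle w,z\rangle+\frac1{2\lambda}.$$
Hence $P(S_j)\le|S_j|/(2\lambda)$. On the other hand, $\varphi$ is linear on $[-1,1]$. Evaluating $F_S$ at a unit vector in the direction of $G(S)$ thus gives $P(S)\ge\|G(S)\|-\lambda/2$. So $\sum_j\|G(S_j)\|\le N/(2\lambda)+M\lambda/2$, and we conclude with (2). ∎

## 4 Concluding Remarks

For a Learner that minimizes a surrogate loss, a black-box Teacher can improve the accuracy that is attainable, and not only the time needed to attain it. On the instances of Theorem 1, random sampling stays at error $1/5$ or more under every time limit, while `Chain` leads the same Learner to $\eta+\varepsilon$.

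Our analysis assumes exact minimization and a penalized intercept, and its constants grow quickly as $\lambda\to0$. `Thin` needs the noise rate, while `Chain` needs only an upper bound $\eta$ on the noise and a lower bound $\gamma$ on the margin. We have not run experiments, and we do not claim that the exponents in Theorem 3 are optimal. We leave open the hinge loss with small $\lambda$, and the question of how few retrainings suffice.

## A Proofs of Section 3

Throughout, $\ell\ge1$ is a Lipschitz constant of $\varphi'$ on $[-1,1]$.

### A.1 Proof of Theorem 1

**The instance.** Let $\Phi(x)=(x,1)/2$ and $h^*(x)=\operatorname{sign}x_1$ for points $x$ in the plane. For parameters $\beta,\sigma,\zeta\in(0,1/4]$ chosen below, put
$$\mathbf a=(1,\beta),\qquad \mathbf b=(\zeta,1),\qquad \mathbf c=(\zeta,-\sigma).$$
Each of $\pm\mathbf a$ has mass $1/10$, and each of $\pm\mathbf b,\pm\mathbf c$ has mass $1/5$. The margin is $\zeta/2$. The noise rate is $\eta$ at $\pm\mathbf a$ and $\pm\mathbf c$. At $\pm\mathbf b$ it is $\eta'=\eta$ if $\Lambda<(1-\eta)/\eta$, and $\eta'=0$ otherwise.

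Call a training set *successful* if its model agrees with $h^*$ on $\pm\mathbf b$ and $\pm\mathbf c$. Any other model has error at least $1/5$ from one of these pairs alone, and error at least $\eta+(1-2\eta)/5$ under RCN. It suffices to show that, with probability at least $1-\delta$, no set on which the Teacher trains is successful.

**Large sets are typical.** For a set $S$ of size $n$, let $n_{\mathbf b}$ be the number of correctly labeled examples at $\pm\mathbf b$ minus the number of mislabeled ones. Define $n_{\mathbf c}$ in the same way. Put
$$\kappa=\frac1{10\Lambda}\min\{\eta,\;1-\eta'-\Lambda\eta'\}>0 .$$
Call $S$ *typical* if $n_{\mathbf b}\ge\kappa n$ and $S$ has at least $\kappa n$ mislabeled examples at $\pm\mathbf a$.

Whenever the Teacher trains, the density in the definition of distortion is at least $1/\Lambda$. The conditional expectations of the increments of these two counts then sum to at least $2n(1-\eta'-\Lambda\eta')/(5\Lambda)$ and $n\eta/(5\Lambda)$, respectively. Both quantities are at least $2\kappa n$. By Azuma's inequality, the probability of training on an atypical set of size $n$ is at most $2e^{-\kappa^2n/2}$. Choose $n_0\ge2$ such that these probabilities sum to at most $\delta$ over $n>n_0$.

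Now set
$$V=\max\Big\{\frac{2\varphi(0)}\kappa,\sqrt{\frac{n_0\varphi(0)}{2\lambda}}\Big\},\qquad\sigma=\min\Big\{\frac\kappa2,\frac1{2n_0}\Big\},\qquad\beta=\min\Big\{\frac14,\frac{\sigma}{8\lambda V}\Big\}.$$
We show that, for small enough $\zeta$, no set that is typical or has size at most $n_0$ is successful.

**Consequences of success.** Suppose that such a set $S$ is successful. Write $w(S)=2(v_1,v_2,v_0)$, so that the score is $v_1x_1+v_2x_2+v_0$ and the penalty is $2\lambda\|v\|^2$. Success implies $\zeta v_1+v_2\ge|v_0|$ and $\zeta v_1-\sigma v_2\ge|v_0|$, and also $v\ne0$. It follows that
$$v_1>0,\qquad|v_0|\le\zeta v_1,\qquad-\zeta v_1\le v_2\le\zeta v_1/\sigma.\tag{3}$$

We also have $v_1\le V$, because $F_S(w(S))\le n\varphi(0)$. If $n\le n_0$, the penalty term gives this bound. If $S$ is typical, each mislabeled example at $\pm\mathbf a$ has $\langle w(S),z\rangle\le-v_1/2$ by (3). Its loss is then at least $v_1/2$, so $\kappa nv_1/2\le n\varphi(0)$.

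Let $\Psi_{\mathbf a}$ be the sum of $-y\,h^*(x)\,\varphi'(\langle w(S),z\rangle)$ over the examples at $\pm\mathbf a$. Define $\Psi_{\mathbf b}$ and $\Psi_{\mathbf c}$ likewise. Stationarity in $v_1$ and $v_2$ reads
$$4\lambda v_1=\Psi_{\mathbf a}+\zeta(\Psi_{\mathbf b}+\Psi_{\mathbf c}),\qquad4\lambda v_2=\beta\Psi_{\mathbf a}+\Psi_{\mathbf b}-\sigma\Psi_{\mathbf c}.$$
Eliminating $\Psi_{\mathbf a}$ gives
$$4\lambda\beta v_1+\Psi_{\mathbf b}-\sigma\Psi_{\mathbf c}=4\lambda v_2+\beta\zeta(\Psi_{\mathbf b}+\Psi_{\mathbf c}).$$
By (3), the scores at $\pm\mathbf b,\pm\mathbf c$ are at most $3\zeta v_1/\sigma$ in absolute value, which is at most $1$ if $\zeta\le\sigma/(3V)$. Since $\varphi'(0)=-1$, we get $|\Psi_{\mathbf b}-n_{\mathbf b}|+|\Psi_{\mathbf c}-n_{\mathbf c}|\le3\ell n\zeta v_1/\sigma$. With $K_0=1+(4\lambda+6\ell)/\sigma$, this yields
$$\big|4\lambda\beta v_1+n_{\mathbf b}-\sigma n_{\mathbf c}\big|\le K_0\,\zeta\,\big(nv_1+|n_{\mathbf b}|+|n_{\mathbf c}|\big).\tag{4}$$

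**The contradiction.** There are three cases.

- If $S$ is typical, the left side of (4) is at least $\kappa n/2$. The right side is at most $K_0\zeta n(V+1)$.
- If $n\le n_0$ and $(n_{\mathbf b},n_{\mathbf c})\ne(0,0)$, integrality gives $|n_{\mathbf b}-\sigma n_{\mathbf c}|\ge\sigma$. The left side is then at least $\sigma/2$, and the right side is at most $K_0\zeta n_0(V+1)$.
- If $n\le n_0$ and $n_{\mathbf b}=n_{\mathbf c}=0$, dividing (4) by $v_1$ gives $4\lambda\beta\le K_0\zeta n_0$.

None of $\kappa,n_0,V,\sigma,\beta,K_0$ depends on $\zeta$. So all three cases are impossible when $\zeta$ is small enough. ∎

### A.2 Proof of Proposition 1

We follow the potential $P(S)=F_S(0)-\min F_S$, which satisfies $P\ge0$ and $P(\emptyset)=0$.

**Claim 1.** *$\|G(S)\|^2\le C\,|S|\,P(S)$.*

*Proof.* Assume $S\neq\emptyset$. For $\|v\|\le1$ we have $\varphi(\langle v,z\rangle)\le\varphi(0)-\langle v,z\rangle+\frac\ell2\|v\|^2$. Hence
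$$P(S)\ge\langle v,G(S)\rangle-\tfrac12(\ell|S|+\lambda)\|v\|^2 .$$
The vector $v=G(S)/(\ell|S|+\lambda)$ has norm at most $1$, and it gives $\|G(S)\|^2\le2(\ell+\lambda)|S|P(S)$. ∎

Next we bound the increments of $P$. As in [16], for every bounded interval $I$ there is $a>0$ with
$$\varphi(u')\ge\varphi(u)+\varphi'(u)(u'-u)+\frac a2\varphi'(u)^2(u'-u)^2\qquad(u,u'\in I).\tag{5}$$
To see this, decrease the constant $c$ of (iii) until $c|\varphi'(u)(u'-u)|\le1/2$ on $I$. Take logarithms in the tangent inequality for $e^{-c\varphi}$, and use $-\ln(1-x)\ge x+x^2/4$ for $|x|\le1/2$.

Let $\psi=-\varphi'(-1)$. By convexity and (5), $\psi\ge\varphi(-1)-\varphi(0)>1$. Define
$$U=\max\Big\{\varphi(0),\frac{\psi+\psi^2/(2\lambda)}{\psi-1}\Big\},\qquad L=\max_{|u|\le U+1}|\varphi'(u)|\ge1,$$
$$\chi(u)=-\frac{\varphi'(u)}L\min\{1,(U+1-|u|)_+\}.$$
The function $\chi$ is Lipschitz on $\mathbb R$, and $|\chi|\le\min\{1,|\varphi'|\}$. For any $w$ and $S$, put
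$$g_w(z)=\chi(\langle w,z\rangle)\,z,\qquad H_{w,S}=I_d+\sum_{z'\in S}g_w(z')g_w(z')^\top,\qquad q_{w,S}(z)=g_w(z)^\top H_{w,S}^{-1}\,g_w(z).$$
Then $q_{w,S}(z)\in[0,1]$. For fixed $w$ and $z$, it can only decrease as $S$ grows.

**Claim 2.** *With $w=w(S)$, every example $z$ satisfies*
$$P(S\cup\{z\})-P(S)\le\langle w,z\rangle+C\,q_{w,S}(z).$$

*Proof.* Let $u=\langle w,z\rangle$, $v=w(S\cup\{z\})-w$ and $D=F_S(w+v)-F_S(w)$. The increment of $P$ is
$$\Delta=\varphi(0)-\varphi(u+\langle v,z\rangle)-D .$$
Since $\nabla F_S(w)=0$,
$$D=\frac\lambda2\|v\|^2+\sum_{z'\in S}\Big[\varphi(\langle w+v,z'\rangle)-\varphi(\langle w,z'\rangle)-\varphi'(\langle w,z'\rangle)\langle v,z'\rangle\Big],\tag{6}$$
and every bracket is nonnegative.

If $u\ge U$, then $\Delta\le\varphi(0)\le u$.

If $u\le-U$, the tangent at $-1$ gives $\varphi(u')\ge\varphi(0)-\psi(u'+1)$ for all $u'$. Hence
$$\Delta\le\psi(u+1)+\psi\|v\|-\frac\lambda2\|v\|^2\le\psi u+\psi+\frac{\psi^2}{2\lambda}\le u .$$

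Now let $|u|<U$. Optimality of $w+v$ gives $\frac\lambda2\|v\|^2\le D\le\varphi(u)-\varphi(u+\langle v,z\rangle)\le L\|v\|$, so $\|v\|\le2L/\lambda$. Take $a\le\lambda$ such that (5) holds on the interval of radius $U+1+2L/\lambda$ around $0$.

Each bracket in (6) is at least $\frac a2\langle v,g_w(z')\rangle^2$. This follows from (5) when $|\langle w,z'\rangle|\le U+1$, and otherwise $g_w(z')=0$. Thus $D\ge\frac a2v^\top H_{w,S}v$. The tangents at $u$ and at $0$ give
$$\varphi(u+\langle v,z\rangle)\ge\varphi(0)-u-L\langle v,g_w(z)\rangle .$$
Therefore
$$\Delta\le u+L\langle v,g_w(z)\rangle-\frac a2v^\top H_{w,S}v\le u+\frac{L^2}{2a}\,q_{w,S}(z).\qquad∎$$

Write $q_t=q_{w_t,S^{t-1}}$ and $Q=\sum_tA_tq_t(z_t)$. Summing Claim 2 gives
$$P(S^N)\le\sum_tA_t\langle w_t,z_t\rangle+CQ.\tag{7}$$
The determinant argument does not bound $Q$ directly, because old examples can lose their curvature when $w_t$ moves. This is where we use the randomness of the stream.

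**Claim 3.** *With probability at least $1-\delta$, we have $Q\le C\sqrt{Nd\log(N/\delta)}$. If $c_t\ge\rho$ for all $t$, then on the same event $Q\le Cd\log(N/\delta)\log N/\rho$.*

*Proof.* We use two standard bounds. If $X_t\in[0,1]$ is adapted and $m_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$, then each of
$$\sum_{t\le N}m_t\le2\sum_{t\le N}X_t+2\ln\frac1{\delta'},\qquad\sum_{t\le N}X_t\le2\sum_{t\le N}m_t+\ln\frac1{\delta'}\tag{8}$$
holds with probability at least $1-\delta'$. They follow from Markov's inequality applied to the supermartingales $\exp\sum(m_t/2-X_t)$ and $\exp\sum(X_t-2m_t)$. Below, $\mathbb E_z$ integrates over a fresh example $z\sim\mu$ only.

First fix a vector $w$, and let $X_t=A_tq_{w,S^{t-1}}(z_t)$. By the matrix determinant lemma, $\prod_t(1+X_t)=\det H_{w,S^N}\le(1+N)^d$. Since $X_t\le2\ln(1+X_t)$, we get $\sum_tX_t\le2d\ln(1+N)$.

Let $B_n=c_1+\dots+c_n$. By (8) and the monotonicity of $q$ in $S$, with probability at least $1-\delta'$, all $n\le N$ satisfy
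$$\mathbb E_z\big[B_n(z)\,q_{w,S^{n-1}}(z)\big]\le\sum_{t\le n}\mathbb E_z\big[c_t(z)\,q_{w,S^{t-1}}(z)\big]\le4d\ln(1+N)+2\ln\frac1{\delta'}.\tag{9}$$

Next we make this uniform in $w$. Every $w_n$ lies in the ball of radius $\sqrt{2N\varphi(0)/\lambda}$, which has an $N^{-2}$-net $W$ of size at most $(CN^3)^d$. Suppose that $\|w-w'\|\le N^{-2}$ and $|S|\le N$. Then $\|g_w(z)-g_{w'}(z)\|\le CN^{-2}$ and $\|H_{w,S}-H_{w',S}\|\le C/N$. Both matrices dominate $I_d$, so their inverses also differ by at most $C/N$. Hence $|q_{w,S}(z)-q_{w',S}(z)|\le C/N$ for all $z$.

Apply (9) to every point of $W$ with $\delta'=\delta/(2|W|)$, and recall that $B_n\le N$. With probability at least $1-\delta/2$,
$$\mathbb E_z[B_n(z)q_n(z)]\le K:=Cd\log(N/\delta)\qquad\text{for all }n\le N.\tag{10}$$

For any $\tau>0$ and any $z$,
$$c_nq_n\le c_n\mathbf 1\{B_n\le\tau\}+B_nq_n/\tau\qquad\text{and}\qquad\sum_nc_n\mathbf 1\{B_n\le\tau\}\le\tau .$$
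Taking $\tau=\sqrt{NK}$ and using (10), we get $\sum_n\mathbb E_z[c_nq_n]\le2\sqrt{NK}$. If $c_t\ge\rho$, then $B_n\ge\rho n$, and (10) also gives $\sum_n\mathbb E_z[c_nq_n]\le K(1+\ln N)/\rho$.

Finally, the second bound in (8) gives $Q\le2\sum_n\mathbb E_z[c_nq_n]+\ln(2/\delta)$ with probability at least $1-\delta/2$. The last term is at most $K$, so the second assertion follows. The first follows when $K\le N$, and otherwise it is immediate from $Q\le N$. ∎

We can now finish the proof of Proposition 1. In part (a), the sum in (7) is nonpositive, so Claims 1 and 3 give the result.

In part (b), that sum has nonpositive expectation. Claim 3 with $\delta=1/N$, together with $Q\le N$, gives $\mathbb E\,P(S)\le Cd\log^2N/\rho$. By Claim 1 and the Cauchy–Schwarz inequality, $(\mathbb E\|G(S)\|)^2\le C\,\mathbb E|S|\cdot\mathbb E\,P(S)$, which completes the proof. ∎
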